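# A single standard produces perfect ingroup favoritism in indirect reciprocity with many groups and rare errors

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** When reputations are shared only within groups, players may favor their own group although no rule refers to group identity. In the model of Nakamura and Masuda, players still help outsiders at least half of the time. Perfect ingroup favoritism, in which only insiders are helped, has been obtained in group-structured models of indirect reciprocity by assuming a double standard.

**Results:** We analyze that model without the mean-field approximation and allow rules to depend on the donor's reputation. The population is infinite, the $M$ groups have equal size, and the only errors are assignment errors of probability $\mu$. Let $\mu\to0$ and $M\mu\to\infty$. We prove that under the rule called judging, long-run ingroup cooperation tends to one and long-run outgroup cooperation tends to zero, from every initial condition. The residents outperform all 15 other deterministic action rules at every benefit-to-cost ratio $b/c>1$. For $b/c<2$, judging is, up to exchanging the names of the reputations, the only one of the 256 deterministic assignment rules that yields this outcome and resists defectors. In the same limit, one group using judging invades stern judging, and the reverse invasion fails. For fixed $M$ and $\mu\to0$, the symmetric equilibria under judging follow a beta law with outgroup cooperation about $1/M$, and any fixed reluctance to forgive makes the favoritism perfect. For fixed $M$ and $\mu\to0$, six of the leading eight rules instead produce full cooperation between groups.

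**Conclusions:** Groupwise information sharing can produce the strongest form of ingroup favoritism without tags, intergroup conflict, or double standards.

## Background

In indirect reciprocity, people help those who have a good reputation and are judged in turn for what they do [1]. If everyone consults the same source of reputations, eight combinations of an assignment rule and an action rule, the leading eight, sustain almost full cooperation whenever the benefit of help exceeds its cost [2,3]. If everyone forms opinions privately, the eight behave very differently from one another [4,5].

Human cooperation is also biased toward the ingroup [6]. Explanations of this bias have invoked tags [7], intergroup conflict [8], or the perception of outsiders as interchangeable [9]. Masuda showed that perfect ingroup favoritism can be stable under indirect reciprocity, but only when donors are instructed to refuse outsiders whatever their reputations [10].

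Nakamura and Masuda asked whether favoritism can arise when no rule mentions groups [11]. They gave each group its own observer and made all observers apply the same standard. In a mean-field analysis, simple standing produced a bias that vanishes with the error rate. Stern judging produced cooperation with outsiders of probability $1/2$, and with many groups it was stable only if $b/c>1/\theta$, where $\theta$ is the probability of ingroup interaction. They concluded that their single standards support partial, but not perfect, favoritism. Kessinger, Tarnita, and Plotkin later studied competition between two such groups and identified stern judging as generally the strongest rule [12].

These results leave open how much discrimination an impartial standard can create. We show that it can create the maximum. With many groups and rare errors, one of the leading eight, judging, leads from every initial condition to perfect ingroup favoritism in the long-run average. We also show in what sense judging is the only rule that does so, and we determine what the other leading rules do when the number of groups is fixed. The proofs concern the joint distribution of all observers' opinions, because the usual product approximation gives the wrong answer for judging.

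## Methods

### Model

We use the model of [11]. An infinite population consists of $M\ge2$ groups of equal size, labeled by $[M]=\{1,\dots,M\}$. Each player acts as a donor at rate one. A donor in group $k$ meets a recipient from group $\ell$ with probability $w_{k\ell}$, where

$$w_{kk}=\theta\in(0,1),\qquad w_{k\ell}=w\equiv\frac{1-\theta}{M-1}\quad(\ell\ne k).$$

The donor either cooperates (C), paying $c>0$ to give the recipient $b>c$, or defects (D).

Each group has an observer who regards every player as good (G) or bad (B). An *action rule* $\sigma(X,Y)$ gives the donor's action when the donor's own observer assigns $X$ to the donor and $Y$ to the recipient. There are 16 action rules. ALLC always cooperates, ALLD always defects, and DISC cooperates exactly when $Y=\mathrm G$. We write DISC′ for the rule that differs from DISC only in that $\sigma(\mathrm{B,B})=\mathrm C$.

Every observer sees the action $\alpha$ and intends to give the donor the reputation $d(X,\alpha,Y)$, where $X$ and $Y$ are now that observer's own opinions. There are 256 such *assignment rules* [2]. Each observer independently records the opposite of the intended reputation with probability $\mu\in(0,1/4]$. Neither $\sigma$ nor $d$ refers to groups.

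The leading eight all have $d(\cdot,\mathrm{C,G})=\mathrm G$, $d(\cdot,\mathrm{D,G})=\mathrm B$, and $d(\mathrm{G,D,B})=\mathrm G$. Their other entries are given in Table 1.

**Table 1. The leading eight.** The last column gives outgroup cooperation as $\mu\to0$ with $M$ fixed.

| Rule | $d(\mathrm{G,C,B})$ | $d(\mathrm{B,C,B})$ | $d(\mathrm{B,D,B})$ | Action rule | Outgroup cooperation |
|---|---|---|---|---|---|
| L1 | G | G | B | DISC′ | 1 |
| L2 | B | G | B | DISC′ | 1 |
| L3 (simple standing) | G | G | G | DISC | 1 |
| L4 | G | B | G | DISC | 1 |
| L5 | B | G | G | DISC | 1 |
| L6 (stern judging) | B | B | G | DISC | 1/2 [11] |
| L7 (staying) | G | B | B | DISC | 1 |
| L8 (judging) | B | B | B | DISC | about $1/M$ at symmetric equilibria |

### Analysis Methods

#### Reputation dynamics

The *support* of a player is the set $S\subseteq[M]$ of observers who regard the player as good. Let $P_k(t)$ be the distribution of supports in group $k$, and let $P=M^{-1}\sum_kP_k$. We denote the recipient's support by $R$. The exact dynamics is

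$$\dot P_k(S)=-P_k(S)+\sum_{S',R}P_k(S')\sum_\ell w_{k\ell}P_\ell(R)\prod_{j=1}^M\Phi_j, \tag{1}$$

where $\Phi_j=1-\mu$ if $S$ agrees with what observer $j$ intends after a donor from group $k$ with support $S'$ meets $R$, and $\Phi_j=\mu$ otherwise. Because $w_{k\ell}$ is symmetric, the recipient of a donor drawn from $P$ also has distribution $P$.

A tilde denotes a probability for the donor's intended new support, before errors. If an event involves $n$ observers and has probability $f$, then

$$|\dot f-(\tilde f-f)|\le n\mu,\qquad \dot f\ge(1-\mu)^n\tilde f-f. \tag{2}$$

Under judging, the intended new support is

$$R\ \text{ if the donor cooperates},\qquad S\setminus R\ \text{ if the donor defects}. \tag{3}$$

A DISC donor in group $k$ cooperates exactly when $k\in R$.

We write $u_k=P_k(k\notin S)$. We write $a_{k\ell}=\sum_jw_{kj}P_j(\ell\in S)$ for the probability that observer $\ell$ approves of the recipient met by a donor from group $k$, and set $h_k=a_{kk}$.

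#### Cooperativeness, ingroup bias, and stability

We do not assume that Eq. (1) converges. We use the long-run average

$$\langle f\rangle=\lim_T\frac1T\int_0^Tf\,dt,$$

with the limit taken along a free ultrafilter on the positive integers. Our bounds hold for every ultrafilter, so they bound the upper and lower limits. Any bounded Lipschitz function satisfies $\langle\dot f\rangle=0$. This applies to logarithms of probabilities, because $P_k(S)\ge\mu^M/2$ for $t\ge1$. Inequalities below are asserted for large $t$, and error terms are uniform in the initial condition.

Let $\psi_{\rm in}$ and $\psi_{\rm out}$ be the long-run probabilities of helping ingroup and outgroup recipients. The cooperativeness is $\psi=\theta\psi_{\rm in}+(1-\theta)\psi_{\rm out}$, and the ingroup bias is $\rho=\psi_{\rm in}-\psi_{\rm out}$. *Perfect ingroup favoritism* means $\rho\to1$.

Residents earn $\pi=(b-c)\psi$. Mutants use another action rule, are infinitesimally rare, and are spread evenly over the groups. We compare long-run payoffs.

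The *many-group limit* is $\mu\to0$ and $M\mu\to\infty$ with $\theta$ fixed. In this limit each observer rarely errs, but many observers err about each action.

#### Cooperation within a group

**Lemma 1.** *Suppose that, errors aside, observer $k$ keeps good members of group $k$ good, and promotes a bad member who meets a good recipient with probability at least $q>0$. Then eventually $u_k\le2\mu/(q\theta)$.*

*Proof.* With $\gamma=1-u_k$, we have $\dot\gamma\ge\mu(1-2\gamma)+(1-2\mu)q\theta\gamma u_k$. If $u_k\ge2\mu/(q\theta)$, the right side is at least $\mu u_k>0$. ∎

The lemma applies to all of the leading eight with $q=1$. They therefore all give $\psi_{\rm in}\to1$ as $\mu\to0$.

## Results

### Judging with many groups

**Theorem 1.** *Let all observers use judging and all residents use DISC. In the many-group limit, uniformly in the initial condition:*

*(a) $\psi_{\rm in}\to1$ and $\psi_{\rm out}\to0$.*

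*(b) For each fixed $b>c$, sufficiently far along the limit, residents earn strictly more than mutants using any of the other 15 action rules.*

The proof is in Appendices A and B. The initial condition may be universal trust, or any pattern of alliances between groups.

The difficulty is that Eq. (3) contains two opposing forces. Cooperation copies the recipient's support, and players with large supports are helped more often, so large supports spread. Defection removes observers from a support. Without errors the two forces can balance at any level of outgroup cooperation (Appendix E). Errors break the balance, because they keep supports from covering much more than half of any given large set of observers. We show that large supports are then cut about twice as fast as they are copied.

### Uniqueness of judging

**Theorem 2.** *Fix $\theta$ and $c<b<2c$. Suppose that a pair $(d,\sigma)$ has solutions of Eq. (1), along some sequence with $\mu\to0$ and $M\to\infty$, for which $\rho\to1$ and ALLD earns no more than the residents. Then, up to exchanging the names G and B, $d$ is judging and $\sigma$ is DISC or DISC′.*

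The proof is in Appendix C. By Theorem 1(b), DISC′ earns less than DISC in a population of DISC players.

### Heterogeneous assignment rules

As in [11], we also let groups with different assignment rules compete.

**Theorem 3.** *Let all players use DISC, and take the many-group limit from any initial condition.*

*(a) One group using judging among $M-1$ groups using stern judging earns $c(1-\theta)/2+o(1)$ more than their average.*

*(b) One group using stern judging among $M-1$ groups using judging earns $c(1-\theta)/2+o(1)$ less than their average.*

The proof is in Appendix D. With many groups, the partial favoritism of stern judging is thus invaded by perfect favoritism at every $b/c$. The invader gains by withholding help that stern judging distributes essentially at random.

### Judging with a fixed number of groups

An equilibrium of Eq. (1) is *symmetric* if it is invariant under relabeling the groups. Such equilibria exist by Brouwer's theorem. *Reluctant judging* is the variant of judging in which each observer independently carries out a promotion from B to G only with probability $q\in(0,1)$.

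**Theorem 4.** *Fix $M\ge2$ and $\theta$, let residents use DISC, and let $\mu\to0$.*

*(a) Under judging, every limit point of symmetric equilibria has the following form. Each player is good in the eyes of the player's own observer. The other observers approve independently with a probability $g$, which varies among players with density $\beta(1-g)^{\beta-1}$. The parameter satisfies $\beta>0$ and $M-1/\theta\le\beta\le M$. Thus $\psi_{\rm out}=1/(\beta+1)$, and for $M>1/\theta$,*

$$\frac1{M+1}\le\psi_{\rm out}\le\frac1{M+1-1/\theta}.$$

*(b) Under reluctant judging with any fixed $q\in(0,1)$, $\psi_{\rm in}\to1$ and $\psi_{\rm out}\to0$ from every initial condition. If $\theta\ge1/M$, then for each $b>c$ and small enough $\mu$, residents earn more than ALLC and ALLD.*

The proof is in Appendix E. Part (b) gives perfect ingroup favoritism under a single standard even with two groups. Part (a) depends on correlations between observers. For $M\ge3$, treating their opinions as independent would force the limiting outgroup cooperation to be 0 or 1.

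### The other leading rules

**Theorem 5.** *Fix $M\ge2$ and $\theta$, and let $\mu\to0$ from any initial condition.*

*(a) Under L1, L2, L3, L4, L5, and L7, $\psi\to1$ and hence $\rho\to0$.*

*(b) Under L2 and L5, $1-\psi$ is of exact order $\sqrt\mu$, $\pi_{\rm ALLD}\to0$, and*

$$\pi_{\rm ALLC}-\pi=(1-\psi)\left[b\,\frac{1-M\theta}{M-1}-c\right]+O(\mu).$$

*In particular, if $\theta\ge1/M$, both rules resist ALLC and ALLD for each $b>c$ once $\mu$ is small enough.*

The proof is in Appendix F. The condition $\theta\ge1/M$ says that players meet insiders at least as often as under random matching. Groupwise information sharing therefore does not force favoritism. The assignment rules of L2 and judging differ in one entry, namely whether a bad donor is redeemed by helping a bad recipient.

## Discussion

Nakamura and Masuda identified disagreement between observers as a source of ingroup bias [11]. Under stern judging, disagreement makes opinions about outsiders random. Under judging, a bad donor can be redeemed only by helping someone of whom the observer already approves. Members of the observer's group do so routinely, whereas outsiders rarely do. The observer's opinions thereby come to record group membership, which the observer is never told. This reproduces the perfect favoritism of [10] without an instruction to refuse outsiders.

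Kessinger, Tarnita, and Plotkin found that, with two groups, stern judging generally outcompetes the other leading rules, with judging an exception at low benefits [12]. Theorem 3 shows that with many groups judging has the advantage at every benefit.

Judging is known to support little cooperation under private assessment. This was observed in simulations [4] and in the numerical solutions of Fujimoto and Ohtsuki [5], who also found comparatively wide stability regions for L2 and L5. In finite populations without prior groups, stern judging creates two hostile clusters [13]. Bae, Shimada, and Baek showed that the error-free stationary states of judging are the partitions into hostile clusters, and that rare errors produce a giant cluster alongside small ones [14]. They also found that L4 and L7 tend toward universal approval [14,15], which parallels part of Theorem 5(a). These studies do not consider shared observers or favoritism toward given groups.

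Two ingredients of our proofs have counterparts elsewhere. The coupling in Lemma 3 resembles min-wise hashing [16]. The beta law in Theorem 4 is the one in McCloskey's characterization of stick-breaking schemes that are invariant under size-biased permutation [17]. We use neither result directly.

Our results have limitations. They assume an infinite population, equal groups, and no errors in actions, and the mutants are action rules that cannot see group identity. Theorem 1 concerns time averages and gives no practical rate of convergence. Theorem 4(a) describes symmetric equilibria and does not assert that they attract other solutions. We do not know whether Theorem 1 remains true if $M\mu\to\infty$ is weakened to $M\to\infty$.

## Conclusion

With many groups and rare assignment errors, a standard that never refers to groups can confine cooperation entirely to the ingroup. Among the leading eight, the outcome ranges from universal cooperation to perfect favoritism, depending on entries that hardly matter when reputations are public. Experiments on how people judge interactions with ill-reputed recipients may therefore bear directly on the origin of ingroup bias.

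## Appendices

### A. Proof of Theorem 1(a)

Lemma 1 gives $\psi_{\rm in}\to1$. Assume $M>1/\theta$ and $M\mu\ge1$, and put $\kappa=wM\in(1-\theta,1)$. For $A\subseteq[M]$, define

$$F(A)=P(S\supseteq A),\qquad H(A)=P(S\cap A\ne\emptyset),$$

and define $F_k,H_k$ in the same way from $P_k$. Let $N_n$ be the mean of $(|S|/M)^n$ under $P$. Since $\psi_{\rm out}\le2\langle N_1\rangle$, it suffices to prove $\langle N_1\rangle\to0$.

The recipient of a donor in group $k$ has distribution $(1-\kappa)P_k+\kappa P$. In an encounter of the first kind, the donor adopts a sample from $P_k$, except with probability $u_k\le2\mu/\theta$. Hence the distribution $Q$ of $S\cap A$ under $P_k$ satisfies

$$\dot Q=\kappa(QK_t-Q)+\varepsilon_t. \tag{A1}$$

Here $K_t$ is the error-free update of a donor in group $k$ against a recipient drawn from $P(t)$. The signed measure $\varepsilon_t$ has total mass zero and is at most $(|A|+2/\theta)\mu$ in absolute value on every event. In particular, Eq. (3) gives

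$$\dot F_k(A)\le\kappa\big[F(A\cup\{k\})-F_k(A)H(A)\big]+(|A|+2/\theta)\mu. \tag{A2}$$

**Lemma 2.** *For large $t$ and every $A\subseteq[M]$,*

$$\frac1M\sum_k\Big(F(A\cup\{k\})-\tfrac12F(A)\Big)_+\le\Delta\equiv\frac2{\sqrt{M\mu}}.$$

*Proof.* Fix $U\subseteq[M]$. Put $X(S)=|S\cap U|-|U|/2$, $\lambda=(M\mu)^{-1/2}\le1$, and $Z=E_Pe^{\lambda X}$.

By Eq. (3), the intended value $\tilde X$ is at most $\max\{X(S),X(R)\}$. After errors, the value is $(1-2\mu)\tilde X+\xi$. Conditionally on the intended support, $\xi$ is a sum of at most $M$ independent centered terms, each bounded by one and of variance at most $\mu$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $Ee^{\lambda\xi}\le e^{\lambda^2M\mu}=e$.

Both $S$ and $R$ have distribution $P$, so Jensen's inequality yields

$$\dot Z\le e(2Z)^{1-2\mu}-Z.$$

The right side is at most $(2/e-1)Z$ when $Z\ge e^{1/\mu}$. Thus eventually $Z\le e^{1/\mu}$ for each of the finitely many sets $U$, and

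$$E_PX_+\le\lambda^{-1}\log(1+Z)\le\frac2{\lambda\mu}=M\Delta.$$

Now let $U$ be the set of $k$ whose term in the lemma is positive. The sum of these terms is $E_P[X\mathbf 1_{S\supseteq A}]\le E_PX_+$. ∎

For $L\ge1$, define the recent activity of observer $k$ by

$$I_L(k,t)=\kappa\int_{t-L}^tF(\{k\})\,ds.$$

**Lemma 3.** *For any $k_0,\dots,k_n\in[M]$ and large $t$,*

$$\sum_{i=0}^n\Big[1-H_{k_i}\big(\{k_j:j\ne i\}\big)\Big]\le L+\sum_{i=0}^ne^{-I_L(k_i,t)}+O(\mu),$$

*where the constant depends only on $n$, $L$, and $\theta$.*

*Proof.* For each $i$, start an auxiliary player at time $t-L$ with distribution $P_{k_i}(t-L)$. Let this player act for group $k_i$, without errors, against recipients who arrive as a Poisson process of rate $\kappa$ and are drawn from $P(s)$. By Eq. (A1) and variation of constants, the player's final support restricted to $\{k_0,\dots,k_n\}$ has the distribution given by $P_{k_i}(t)$, up to $O(\mu)$ in total variation.

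Use the same sequence of recipients for all $i$. Assign index $i$ to the last recipient whose support contains $k_i$. With probability $e^{-I_L(k_i,t)}$ there is no such recipient.

Suppose that $i$ and $j\ne i$ are assigned to the same recipient. Player $i$ adopts that recipient's support, which contains $k_j$. No later recipient's support contains $k_i$ or $k_j$, so player $i$ retains $k_j$.

Therefore player $i$ can miss $\{k_j:j\ne i\}$ only if $i$ is unassigned or is the only index assigned to its recipient. The number of indices of the second type is at most the number of recipients, whose mean is $\kappa L\le L$. ∎

**A differential inequality.** Call $k$ *$L$-active* at time $t$ if $I_L(k,t)\ge3$. Fix integers $L'>L\ge1$ and set $n=8L$. Let $\eta(t)$ be the fraction of groups that are $L'$-active but not $L$-active, and let

$$\zeta(t)=\frac1M\sum_{k\text{ not }L'\text{-active}}F(\{k\}).$$

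Draw $k_0,\dots,k_n$ independently and uniformly from $[M]$. Put $A=\{k_1,\dots,k_n\}$ and $A^+=A\cup\{k_0\}$, so that $EF(A)=N_n$ and $EF(A^+)=N_{n+1}$. Averaging Eq. (A2) gives

$$\dot N_n\le\kappa\big[N_{n+1}-E\,F(A)H(A)\big]+O(\mu).$$

Since $H(A)$ is the average of $H_{k_0}(A)$ over $k_0$, Lemma 2 gives

$$E\,F(A)H(A)\ge2E\,F(A^+)H_{k_0}(A)-2\Delta.$$

The weight $F(A^+)$ is symmetric in $k_0,\dots,k_n$. Multiplying Lemma 3 by this weight and averaging, we obtain

$$E\,F(A^+)\big[1-H_{k_0}(A)\big]\le\frac L{n+1}N_{n+1}+E\,F(A^+)e^{-I_L(k_0,t)}+O(\mu).$$

Split the last expectation into three cases:

- If $k_0$ is $L$-active, the contribution is at most $e^{-3}N_{n+1}\le N_{n+1}/8$.
- If $k_0$ is $L'$-active but not $L$-active, use $F(A^+)\le F(A)$ to get at most $\eta N_n$.
- Otherwise use $F(A^+)\le F(\{k_0\})$ to get at most $\zeta$.

Since $L/(n+1)\le1/8$, these bounds combine to give

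$$\dot N_n/\kappa\le-\tfrac12N_{n+1}+2\eta N_n+2\zeta+2\Delta+O(\mu). \tag{A3}$$

Fix $\delta\in(0,1)$. We have $N_{n+1}\ge N_1N_n$ and $N_n\ge N_1^n$, so $N_{n+1}/(N_n+\delta^n)\ge(N_1-\delta)/2$. Divide Eq. (A3) by $N_n+\delta^n$ and take the time average. The left side is a multiple of the derivative of a bounded function, so its average vanishes. Hence

$$\langle N_1\rangle\le\delta+8\langle\eta\rangle+8\delta^{-n}\langle\zeta\rangle+O(\mu+\Delta), \tag{A4}$$

with a constant depending only on $L$, $\delta$, and $\theta$.

**Choice of scales.** Fix $k$ and a time interval of length $L'$. Let $t^*$ be the supremum of the times in this interval at which $k$ is not $L'$-active. All such times lie in $[t^*-L',t^*]$, over which the integral of $F(\{k\})$ is at most $3/\kappa$. Thus

$$\langle\zeta\rangle\le\frac3{(1-\theta)L'}.$$

Choose integers $1=L_1<L_2<\cdots$, depending only on $\delta$ and $\theta$, such that

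$$\frac{3\delta^{-8L_j}}{(1-\theta)L_{j+1}}\le\delta.$$

Apply Eq. (A4) with $(L,L')=(L_j,L_{j+1})$ for $j=1,\dots,\lceil1/\delta\rceil$. Activity increases with $L$, so the corresponding fractions $\eta$ sum to at most one at each time. Averaging the inequalities over $j$ gives

$$\langle N_1\rangle\le17\delta+K(\delta,\theta)\big(\mu+(M\mu)^{-1/2}\big).$$

Taking the many-group limit and then letting $\delta\to0$ completes the proof. ∎

### B. Proof of Theorem 1(b)

In this appendix, $\langle\cdot\rangle$ also averages over ordered pairs $k\ne\ell$. Write $a=a_{k\ell}$, $h=h_k$, and $u=u_k$. By part (a) and Lemma 1, we have $\langle a\rangle\to0$, $\langle|h-\theta|\rangle\to0$, and $h\ge\theta/2$. Residents earn $(b-c)\theta+o(1)$.

**A lower bound on outgroup approval.** Let $f=P_k(k,\ell\in S)$, and note that $a\ge\theta f$. A resident obtains both $k$ and $\ell$ by meeting an ingroup recipient who has both. A resident keeps both by meeting a recipient who has neither. Thus $\tilde f\ge\theta f+f(1-h-a)$.

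For small $\mu$, the intended support contains $k$ with probability at least $3/4$. Including errors by observer $\ell$ therefore gives $\dot f\ge(1-3\mu)\tilde f+\mu/2-f$. Hence

$$\dot f/f\ge\frac\mu{2f}-|h-\theta|-a-6\mu,\qquad\text{so}\qquad\langle\mu/f\rangle\to0. \tag{B1}$$

**Mutants receive almost no outside help.** For a mutant in group $k$, let $y_{\rm G}=\Pr(k\in S,\ell\in S)$ and $y_{\rm B}=\Pr(k\notin S,\ell\in S)$. Whatever the mutant does, Eq. (3) gives $\dot y_{\rm G}\le a+2\mu-hy_{\rm G}$. Thus $\langle y_{\rm G}\rangle\to0$.

Suppose that the mutant, when bad, helps recipients of at least one reputation. Then

$$\frac d{dt}(y_{\rm G}+y_{\rm B})\le a+\mu-\min\{h,1-h\}\,y_{\rm B},$$

so $\langle y_{\rm B}\rangle\to0$.

Suppose instead that the mutant never helps when bad. Its own reputation then changes from B to G only by error. The long-run rate of changes from G to B is therefore also at most $\mu$. The event $\{k\notin S,\ell\in S\}$ is entered only through such a change or through an error by $\ell$. It is left whenever $\ell\in R$ and $\ell$ does not err. Hence $(1-\mu)\langle ay_{\rm B}\rangle\le2\mu$, and $\langle fy_{\rm B}\rangle\le4\mu/\theta$. By the Cauchy–Schwarz inequality and Eq. (B1),

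$$\langle y_{\rm B}\rangle^2\le\langle fy_{\rm B}\rangle\langle1/f\rangle\to0.$$

**Fourteen of the mutants.** Let $\gamma$ be the probability that the mutant is good for its own observer. Let $C_{\rm G}$, $C_{\rm B}$, and $D_{\rm G}=h-C_{\rm G}$ be its rates of helping good recipients, helping bad recipients, and refusing good recipients. By Eq. (3), $\dot\gamma\le C_{\rm G}+\mu-h\gamma$, so $\theta\langle\gamma\rangle\le\langle C_{\rm G}\rangle+o(1)$. The mutant's payoff is

$$b\theta\langle\gamma\rangle-c\langle C_{\rm G}+C_{\rm B}\rangle+o(1)\le(b-c)\theta-(b-c)\langle D_{\rm G}\rangle-c\langle C_{\rm B}\rangle+o(1).$$

It suffices to bound $\langle D_{\rm G}+C_{\rm B}\rangle$ away from zero.

If $\sigma(\mathrm{B,G})=\mathrm D$, the mutant is redeemed only by error. Then $\langle\gamma\rangle\le1/2$ and $\langle D_{\rm G}\rangle\ge\theta/2-o(1)$.

If $\sigma(\mathrm{B,G})=\mathrm C$, then $\dot\gamma\ge(1-\mu)(1-\gamma)h-\gamma$, so $\langle\gamma\rangle\ge\theta/2-o(1)$. Unless $\sigma$ is DISC or DISC′, it departs from DISC when the donor is good. Then $D_{\rm G}+C_{\rm B}\ge\gamma\min\{h,1-h\}$, whose average is bounded away from zero.

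**The mutant DISC′.** Couple this mutant to a resident by giving both the same initial support and the same recipients. Represent an error as the replacement of an opinion by a fair coin with probability $2\mu$, and use the same replacements for both players. Their reputations with their own observer then always agree.

Let $z$ be the probability that $\ell$ approves of the mutant but not of the resident. Meeting a good recipient makes the two supports equal. A new difference requires that the players are bad and that $\ell\in R$. Thus $\dot z\le ua-hz$, and $\langle z\rangle=o(\mu)$ because $u\le2\mu/\theta$.

The mutant's extra benefit is therefore $o(\mu)$. Since $\dot u\ge\mu-u$, eventually $u\ge\mu/2$. The mutant's extra cost is $c\langle u(1-h)\rangle\ge c\mu(1-\theta-o(1))/2$, which exceeds the extra benefit. ∎

### C. Proof of Theorem 2

Let $\gamma_k=1-u_k$, and let $v_k$ be the fraction of nonmembers of whom observer $k$ approves. The probabilities that group $k$ helps insiders and outsiders are continuous functions of $(\gamma_k,v_k)$. They can equal 1 and 0 only if no reputation occurs among both insiders and outsiders. This forces $(\gamma_k,v_k)=(1,0)$ or $(0,1)$.

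Hence, apart from a vanishing fraction of pairs $(k,t)$, the point $(\gamma_k,v_k)$ is within $o(1)$ of one of these two corners. Pass to a subsequence along which the share of each corner converges. Name the reputations so that $(1,0)$ has a positive limiting share. Then $\sigma(\mathrm{G,G})=\mathrm C$ and $\sigma(\mathrm{G,B})=\mathrm D$.

**Four entries are forced by the outcome.** Near $(1,0)$, observer $k$ regards almost the whole population as bad, because $M\to\infty$. At almost all times a fraction $\theta+o(1)$ of all actions are cooperative. For almost all $(k,t)$ near this corner, therefore,

$$\dot\gamma_k=-\theta\,\mathbf 1_{d(\mathrm{G,C,G})=\mathrm B}-(1-\theta)\mathbf 1_{d(\mathrm{G,D,B})=\mathrm B}+o(1),$$

$$\dot v_k=\theta\,\mathbf 1_{d(\mathrm{B,C,B})=\mathrm G}+(1-\theta)\mathbf 1_{d(\mathrm{B,D,B})=\mathrm G}+o(1).$$

Let $\chi(\gamma,v)$ be a smooth function equal to one near $(1,0)$ and zero near $(0,1)$. The derivatives of $\chi\gamma_k$ and $\chi v_k$ have time average zero. Since $\nabla\chi$ vanishes near both corners and $|\dot\gamma_k|,|\dot v_k|\le1$, the averages of $\chi\dot\gamma_k$ and $\chi\dot v_k$ over $(k,t)$ are $o(1)$. Consequently,

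$$d(\mathrm{G,C,G})=d(\mathrm{G,D,B})=\mathrm G,\qquad d(\mathrm{B,C,B})=d(\mathrm{B,D,B})=\mathrm B. \tag{C1}$$

**Two entries are forced by stability.** Residents earn $(b-c)\theta+o(1)$, and $(b-c)\theta<b\theta/2$. So ALLD cannot receive ingroup help half of the time.

Suppose that the corner $(0,1)$ also has a positive share. Then Eq. (C1) also holds with G and B exchanged, so defection never changes a reputation except by error. An ALLD player then has each reputation with limiting probability $1/2$. Near either corner it receives ingroup help half of the time, a contradiction. Thus only the corner $(1,0)$ has a positive share.

By Eq. (C1), defection against a bad recipient leaves the donor's reputation unchanged. Suppose that the map $X\mapsto d(X,\mathrm{D,G})$ is the identity, the exchange, or the constant G. Then ALLD is good with limiting probability at least $1/2$, again a contradiction. Hence $d(\mathrm{G,D,G})=d(\mathrm{B,D,G})=\mathrm B$.

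**The last two entries.** Apart from errors, the only remaining route from B to G is to help a good recipient. Without it, $\limsup_t\gamma_k\le1/2$. Hence $d(\mathrm{B,C,G})=\mathrm G$ and $\sigma(\mathrm{B,G})=\mathrm C$. It follows that $\sigma$ is DISC or DISC′, and that $d$ is judging or staying.

Suppose that $d$ is staying, and let $f=P_k(k,\ell\in S)$ for $\ell\ne k$. A donor obtains both observers from an ingroup recipient who has both. A donor keeps both whenever $\ell\notin R$. Thus $\tilde f\ge\theta f+f(1-a_{k\ell})$, and

$$\dot f/f\ge(1-\mu)^2(1+\theta-a_{k\ell})-1.$$

Average over time and over $k\ne\ell$. The average of $a_{k\ell}$ tends to zero because that of $v_\ell$ does and $M\to\infty$. We obtain $0\ge\theta-o(1)$, a contradiction. ∎

### D. Proof of Theorem 3

Suppose that observer $j$ uses stern judging. We first show that, for large $t$, its opinion of a nonmember is a fair coin independent of all other observers' opinions of that player, up to an error $O(1/(M\mu))$ in total variation.

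Represent errors as replacements by fair coins, as in Appendix B. Trace back from the player to the player's last recipient, then to that recipient's previous recipient, and so on. Given the action, $j$'s intended opinion of a donor is a copy or the negation of its opinion of the recipient. While the chain stays outside group $j$, these opinions affect no action in the chain and no other observer's opinion.

Thus, if a replacement by $j$ is found before the chain enters group $j$, the final opinion is an independent fair coin. Each step contains a replacement with probability $2\mu$ and enters group $j$ with probability $w$. The probability of failure is at most $w/(2\mu)$, plus a term that vanishes as $t\to\infty$. This proves the claim. In particular, a group using stern judging helps the members of any other group with probability $1/2+o(1)$.

(a) Let $\ell$ be the group using judging, and let $v=P(\ell\in S)$. For $k\ne\ell$, put $v^{(k)}=P_k(\ell\in S)$. Decomposing encounters as in Eq. (A1) and using the claim, we obtain

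$$\dot v^{(k)}=\kappa\Big[\tfrac12v+\tfrac12v^{(k)}(1-v)-v^{(k)}\Big]+o(1).$$

Averaging over groups gives $\dot v=-\kappa v^2/2+o(1)$, so $\langle v\rangle\to0$. By Lemma 1, all groups earn $(b-c)\theta+o(1)$ from ingroup encounters. From outgroup encounters, group $\ell$ earns $b(1-\theta)/2+o(1)$, and the others earn $(b-c)(1-\theta)/2+o(1)$ on average.

(b) Let $j$ be the group using stern judging. The proof in Appendix A still applies. The exponential estimate in Lemma 2 holds for sets $U$ that avoid $j$, because Eq. (3) holds for those observers whatever the action. Observer $j$, donors in group $j$, and tuples containing $j$ contribute only $O(1/M)$, which is absorbed in the terms $O(\mu)$. Hence $\langle N_1\rangle\to0$, and the groups using judging earn $(b-c)\theta+o(1)$ on average.

Let $g$ be the mean fraction of the other observers who approve of a member of group $j$. These members help outsiders with probability $1/2+o(1)$, and each time they adopt the recipient's support among those observers. So $\dot g\le\kappa(N_1-g/2)+o(1)$, and $\langle g\rangle\to0$. Group $j$ therefore earns $(b-c)\theta-c(1-\theta)/2+o(1)$. ∎

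### E. Proof of Theorem 4

**Part (a).** Take a convergent sequence of symmetric equilibria with $\mu\to0$. In the limit $u_k=0$, and the distribution is stationary for the error-free dynamics. Let $m_n$ be the limiting probability that $n$ specified outside observers all approve of a player. Let $\bar m_n$ be the limiting probability that none of them does. Put $p=m_1$.

For $1\le n\le M-2$, distinguish recipients from the donor's group, from the $n$ specified groups, and from the remaining groups. Equation (3) gives

$$m_n=\theta m_n+nw\,m_n+(M-1-n)w\,(m_{n+1}+m_n\bar m_{n+1}),$$

that is,

$$m_{n+1}=m_n(1-\bar m_{n+1}). \tag{E1}$$

Suppose that $0<p<1$. By inclusion–exclusion, $\bar m_{n+1}=\sum_i(-1)^i\binom{n+1}{i}m_i$. The coefficient of $m_{n+1}$ in Eq. (E1) is therefore $1+(-1)^{n+1}m_n\ne0$, so $p$ determines all the $m_n$. The beta mixture with $\beta=1/p-1$ has

$$m_n=\frac{n!}{(\beta+1)\cdots(\beta+n)},\qquad\bar m_n=\frac\beta{\beta+n}.$$

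It solves Eq. (E1), so it is the limit.

To locate $\beta$, return to $\mu>0$ and put $x_s=P(|S|=s)$. An intended support is full only if the recipient's is full, or if the donor's is full and the recipient's is empty. Thus $\tilde x_M=x_M(1+x_0)$. Also $u_k=\mu+(1-2\mu)u_k(1-h_k)$, which gives $x_0\le u_k\le\mu/h_k$. Stationarity of $x_M$ now reads

$$\big[M-x_0/\mu+O(\mu)\big]x_M=\sum_{s<M}\tilde x_s\,\mu^{M-1-s}(1-\mu)^s. \tag{E2}$$

For the beta mixture, $x_{M-1}=(M-1)(m_{M-2}-m_{M-1})=\beta x_M$ with $x_M>0$. Letting $\mu\to0$ in Eq. (E2) gives $\beta=M-\lim x_0/\mu$. Since $\lim h_k\ge\theta$, this lies in $[M-1/\theta,M]$.

It remains to exclude $p=1$ and $p=0$. If $p=1$, then $x_M\to1$ and $h_k\to1$. The left side of Eq. (E2) is at least $M-1-o(1)$ and the right side tends to zero, which is impossible.

Suppose that $p=0$. Equation (E2) gives $\tilde x_s\mu^{M-1-s}=O(x_M)$ for every $s<M$. Reaching size $M-1$ from intended size $s<M$ requires at least $M-1-s$ errors, and $\tilde x_M\le2x_M$. Hence $x_{M-1}=O(x_M)$.

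Fix $\ell\ne k$ and put $m=P_k(S\supseteq[M]\setminus\{\ell\})$. Then $m\le x_M+x_{M-1}=O(x_M)$. Recipients from groups other than $\ell$ pass on this property with probability $m$. Recipients from group $\ell$ pass it on if their support is full, and preserve it if $R\subseteq\{\ell\}$, which has probability $1-o(1)$. Therefore

$$\tilde m\ge(1-w)m+wx_M+wm(1-o(1)).$$

Since $m\ge(1-\mu)^M\tilde m$, we get $wx_M=o(m)=o(x_M)$. This contradicts $x_M>0$.

**Part (b).** Lemma 1 gives $u_k=O(\mu)$. We prove by downward induction on $|A|\ge2$ that $\langle P_k(S\supseteq A)\rangle\to0$ for all $k\in A$. The case $|A|=2$ gives $\psi_{\rm out}\to0$.

Write $F_\ell=P_\ell(S\supseteq A)$ and $Q_\ell=P_\ell(S\cap A=\emptyset)$. For $\ell\in A$, we have $Q_\ell=O(\mu)$. For $\ell\notin A$, we have $\langle F_\ell\rangle\to0$ by the induction hypothesis for $A\cup\{\ell\}$. A donor lacking some member of $A$ needs at least one promotion to obtain all of $A$. Hence, for $k\in A$,

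$$\tilde F_k\le\sum_\ell w_{k\ell}\Big[F_\ell\big(1-(1-q)(1-F_k)\big)+F_kQ_\ell\Big].$$

Sum over $k\in A$, average over time, and use the symmetry of $w_{k\ell}$. This gives

$$(1-q)\sum_{k,\ell\in A}w_{k\ell}\langle F_\ell(1-F_k)\rangle+w\sum_{k\in A,\ \ell\notin A}\langle F_k(1-Q_\ell)\rangle\to0.$$

Apart from a vanishing fraction of the time, one of two situations therefore holds:

1. $F_k=o(1)$ for all $k\in A$.
2. $F_k=1-o(1)$ for all $k\in A$, and $Q_\ell=1-o(1)$ for all $\ell\notin A$.

Call a player *disputed* if $S\cap A$ is neither empty nor $A$. Let $z=\sum_{k\in A}(1-F_k-Q_k)$ be the sum of the disputed fractions over the groups in $A$. Then $z>1$ in situation 1 and $z<1$ in situation 2.

For donors in the groups of $A$, the following hold before errors:

- A donor with $S\supseteq A$ becomes disputed on meeting a disputed recipient.
- A disputed donor remains so on meeting a recipient with $R\cap A=\emptyset$.
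- A disputed donor remains so with probability at least $1-q$ on meeting a recipient with $R\supseteq A$.

Let $w_A=\theta+(|A|-1)w$. In situation 2, these three cases contribute at least $w_Az$, $(1-w_A)z$, and $(1-q)\theta z$ to $\tilde z$, up to factors $1-o(1)$. By Eq. (2), $\dot z/z\ge(1-q)\theta-o(1)$.

The function $\min\{\log z,0\}$ is bounded, and its derivative is always at least $-1$. Its derivative is zero in situation 1 and at least $(1-q)\theta-o(1)$ in situation 2. The derivative has average zero, so situation 2 occupies a vanishing fraction of the time. This completes the induction.

Finally, a recipient from group $\ell$ has support $\{\ell\}$ with long-run probability $1-o(1)$. ALLD loses $\ell$'s approval at each such meeting and regains it only by error, so it earns $o(1)$. The intended support of ALLC is contained in $R$, so ALLC earns at most $b\sum_\ell w_{k\ell}^2-c+o(1)$. If $\theta\ge1/M$, then $w\le\theta$, and this is at most $b\theta-c+o(1)$. Residents earn $(b-c)\theta+o(1)$, which exceeds both. ∎

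### F. Proof of Theorem 5

Call a player *universal* if $S=[M]$. Let $x_k$ and $x$ be the universal fractions in group $k$ and in the population, and put $\xi=1-x$. Under all of the leading eight, a donor who meets a universal recipient is universal before errors. Constants in this appendix may depend on $M$, $\theta$, $b$, and $c$.

**Part (a).** Suppose that $d(\mathrm{B,C,B})=\mathrm G$, as in L1, L2, L3, and L5. A donor in group $k$ also becomes universal on meeting an ingroup recipient with the same support $S\ni k$. Hence

$$\dot x\ge\frac\theta M\sum_k\ \sum_{S\ni k,\ S\ne[M]}P_k(S)^2-M\mu.$$

Lemma 1 and the Cauchy–Schwarz inequality give

$$\langle\xi^2\rangle=O(\mu). \tag{F1}$$

Suppose that $d(\mathrm{G,C,B})=\mathrm G$, as in L4 and L7. A universal donor in group $k$ remains universal on meeting any recipient with $k\in R$. Hence

$$\frac{\dot x_k}{x_k}\ge(1-\mu)^M\Big[\sum_\ell w_{k\ell}\frac{x_\ell}{x_k}+\theta(1-u_k-x_k)\Big]-1.$$

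By symmetry of the weights and the inequality $y+1/y\ge2$, we have $\sum_{k,\ell}w_{k\ell}x_\ell/x_k\ge M$. Summing over $k$ and averaging over time gives $\langle\xi\rangle=O(\mu)$. In both cases $\psi\to1$.

**Part (b).** Let $A$ be a nonempty proper subset of $[M]$. Under L2 and L5, a universal donor who meets a recipient with support $A$ or $A^c$ acquires whichever of these two sets contains the donor's group. Encounters between two nonuniversal players occur at rate $O(\xi^2)$. Thus $z_k^A=P_k(A)+P_k(A^c)$ satisfies

$$\dot z_k^A=\sum_\ell w_{k\ell}z_\ell^A-z_k^A+O(\mu+\xi^2).$$

Average over time and use Eq. (F1). Since the matrix $(w_{k\ell})$ is irreducible, $\langle z_k^A\rangle=\nu_A+O(\mu)$ for some $\nu_A=\nu_{A^c}\ge0$ that does not depend on $k$.

By Lemma 1, a support contains its owner's group except with probability $O(\mu)$. The long-run rate at which donors from groups outside $A$ meet recipients with support $A$ is therefore $\lambda_A+O(\mu)$, where

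$$\lambda_A=\nu_A\,\frac{w|A|(M-|A|)}M=\lambda_{A^c}.$$

Up to $O(\mu)$, these are exactly the encounters in which residents defect. So $1-\psi=\sum_A\lambda_A+O(\mu)$.

Let $z=P(S\ne\emptyset,\,S\ne[M])$. Then $\tilde z\ge z(1-M\xi)$. For small $\mu$, errors turn an empty or full intended support into a nonempty proper one with probability at least $\mu$. Hence $\dot z/z\ge\mu/z-O(\mu+\xi)$, and Eq. (F1) gives $\langle\mu/z\rangle=O(\sqrt\mu)$. Since $\langle z\rangle\ge1/\langle1/z\rangle$ and $z\le\xi$, the average $\langle z\rangle$ is of exact order $\sqrt\mu$. The same is then true of $\sum_A\nu_A$ and of $1-\psi$.

ALLD is condemned by all observers whenever it meets a universal recipient, so $\pi_{\rm ALLD}\to0$.

The probability $y$ that an ALLC mutant is not universal satisfies $\dot y\le M(\xi+\mu)-y$. Multiplying by $y$ and averaging gives $\langle y^2\rangle=O(\mu)$. Hence, up to a long-run rate $O(\mu)$, both the mutant and a resident are universal whenever they meet a nonuniversal recipient. Their actions and intended supports then differ only in the encounters counted by the $\lambda_A$.

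In such an encounter, ALLC pays $c$ and acquires support $A$, whereas the resident acquires $A^c$. These supports attract help with probabilities $w|A|$ and $1-w|A|$, up to $O(\mu)$. The time-averaged distribution of a player's support equals that of its newly assigned support. Therefore

$$\pi_{\rm ALLC}-\pi=\sum_A\lambda_A\big[b(2w|A|-1)-c\big]+O(\mu).$$

Pairing $A$ with $A^c$ replaces $2w|A|-1$ by $wM-1=(1-M\theta)/(M-1)$, which gives the stated formula. ∎
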